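\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\alive}{\mathbb{I}_{\{\tau\ge t\}}}

\title{The Decoding Martingale via a Difference of Squares:\\ A Direct Proof of the Second-Moment Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) writes text by drawing each token from a distribution computed from the preceding tokens. Subtracting that distribution from the one-hot vector of the drawn token gives a prediction error. \citet{zhu} showed that the running sum of these errors is a martingale, and that its mean squared norm at a bounded stopping time $\tau$ equals the mean of $\sum_{t\le\tau}(1-p(y_t\mid y_{<t}))$. In this work, we prove their theorem by factoring one difference of squares and taking one expectation. The factorization produces $1-p(y_t\mid y_{<t})$ directly, together with a remainder of mean zero. The argument computes no conditional variance, passes through neither of the usual quadratic variations, and cites no martingale theorem. The other two formulas of Zhu et al.\ for the same moment follow in one more line.
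\end{abstract}

\section{Introduction}

Autoregressive LLMs generate text one random token at a time. At each step the outcome deviates from the model's prediction, and these deviations add up to a vector $\bm M_t$ with one coordinate per vocabulary item. Computing this vector requires every predictive distribution in full, whereas an inference interface may report only the probability $p_t$ of the token that was drawn.

\citet{zhu} proved that these reported numbers suffice to determine the mean square of $\bm M_t$. Their main result says that $\bm M_t$ is a zero-mean martingale and that
\[
\E\|\bm M_\tau\|^2=\E\sum_{t=1}^{\tau}(1-p_t)
\]
for every stopping time $\tau$ within the generation limit. Their proof computes the conditional variance of one step, treats $\tau$ by conditioning backward from the last position, and converts variances into realized probabilities by summing over prefixes. Classical martingale theory shortens the treatment of $\tau$, but it still computes the variance and then converts it.

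The variance does not occur in the statement, so it is natural to ask whether the proof needs it. In this work, we show that it does not. The number $1-p_t$ is itself a coordinate of the prediction error, namely the coordinate of the drawn token. Factoring $\|\bm M_t\|^2-\|\bm M_{t-1}\|^2$ isolates that coordinate.

This paper makes the following contributions:
\begin{itemize}
\item We give a self-contained proof of the main result of \citet{zhu}, namely their Theorems~2 and~6, for every finite vocabulary, every model and every bounded stopping time.
\item We obtain their other second-moment formulas (Theorems~3--5 and~7) as immediate consequences, reversing the original order of deduction.
\item We compare the argument step by step with the original proof and with the shorter classical one.
\end{itemize}

\section{Related Work}

\paragraph{Martingales in LLM Decoding.}
\citet{li} use a martingale formulation to design a decoding algorithm. \citet{ettifouri} examine the martingale of centered token log-probabilities and its limits as a monitor of generation. The vector process studied here, and all three theorems below, are taken from \citet{zhu}. Our contribution concerns only the proof of the second-moment formulas.

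\paragraph{Second Moments of Stopped Martingales.}
Orthogonality of martingale increments is classical \citep{doob,williams}, and \citet{chow} developed moment identities for randomly stopped sums. Combined with two computations for a categorical distribution, this theory gives the simplest earlier proof of the identity that we know; we write it out in Section~\ref{sec:comparison}. We borrow its device of stopping a sum by inserting the indicators $\alive$. The elementary formula $\operatorname{Var}X=\E[X(X-\E X)]$ also lies behind our grouping of terms.

\paragraph{Pathwise Arguments in Probability and Forecasting.}
Proving a martingale statement from a deterministic relation with a mean-zero remainder is an established method; see, for example, \citet{beiglbock}. The closest precedents come from defensive forecasting. \citet[Theorem~2]{vnts} write the squared norm of a cumulative forecast error, minus the sum of squared errors, as a gambler's total gain. They trace the underlying law of large numbers to Kolmogorov. For binary outcomes, the K29$^*$ algorithm of \citet{vovk} shifts the gambler's stake by a term depending on the forecast, which replaces the squared error by the variance. Our identity belongs to the same family. It corresponds to a different shift, which leaves exactly $1-p_t$ for a vocabulary of any size.

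\section{Preliminaries}

Fix a prompt, a model, a finite vocabulary $\mathcal V$ and a generation limit $L$. Tokens $y_1,\dots,y_L$ are drawn successively, with $y_t$ having conditional distribution $p(\cdot\mid y_{<t})$. We let sampling continue after an end-of-sequence token, which does not affect anything measured up to that token. The sample space $\mathcal V^L$ is finite, so all random variables below are integrable.

\begin{definition}[Filtration]
Let $\F_t=\sigma(y_1,\dots,y_t)$, with $\F_0$ trivial. Thus a quantity is $\F_{t-1}$-measurable exactly when it is a function of the prefix $y_{<t}$.
\end{definition}

\begin{definition}[Martingale]
Random vectors $\bm Z_0,\dots,\bm Z_L$ form a martingale if each $\bm Z_t$ is $\F_t$-measurable and $\E[\bm Z_t-\bm Z_{t-1}\mid\F_{t-1}]=\bm0$ for $1\le t\le L$.
\end{definition}

\begin{definition}[Stopping Time]
A random index $\tau\in\{1,\dots,L\}$ is a stopping time if $\{\tau=t\}\in\F_t$ for each $t$.
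\end{definition}

Examples are a constant time and the output length, which is the position of the first end-of-sequence token, or $L$ if there is none. For any stopping time, $\alive=1-\sum_{s<t}\mathbb I_{\{\tau=s\}}$ is a function of $y_{<t}$.

\section{Theoretical Analysis}

We first fix notation and record the first-order property. We then give the factorization behind the second-moment identity and deduce the other forms of that identity. Appendix~\ref{app:proof} contains the complete proofs.

\subsection{Notations}

We use the vectors of \citet{zhu}. They lie in $\mathbb R^{|\mathcal V|}$, equipped with the Euclidean inner product and norm.

\medskip
\noindent\textbf{Prediction} ($\bm g_t$): the vector with coordinates $p(y\mid y_{<t})$, $y\in\mathcal V$.

\smallskip
\noindent\textbf{Outcome} ($\bm w_t$): the vector with $1$ in coordinate $y_t$ and $0$ elsewhere.

\smallskip
\noindent\textbf{Error} ($\bm e_t$): the difference $\bm w_t-\bm g_t$.

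\smallskip
\noindent\textbf{Cumulative Error} ($\bm M_t$): the sum $\bm e_1+\dots+\bm e_t$, with $\bm M_0=\bm0$.

\medskip
Write $p_t=p(y_t\mid y_{<t})$. The inner product with $\bm w_t$ reads off coordinate $y_t$, so
\begin{equation}\label{eq:coordinate}
\bm w_t\cdot\bm e_t=1-p_t.
\end{equation}

\subsection{Martingale Property and First-Order Moment}

Each coordinate of $\bm w_t$ is the indicator of an event, and the same coordinate of $\bm g_t$ is the conditional probability of that event. Hence
\begin{equation}\label{eq:center}
\E[\bm e_t\mid\F_{t-1}]=\bm0.
\end{equation}
This is the only property of the sampling procedure that we use. It gives the first-order result by the usual argument.

\begin{theorem}\label{thm:first}
The process $(\bm M_t)$ is a martingale, and $\E\bm M_\tau=\bm0$ for every stopping time $\tau\le L$.
\end{theorem}

\subsection{Second-Order Moment from a Difference of Squares}

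The vectors $\bm M_t$ and $\bm M_{t-1}$ have difference $\bm e_t$ and sum $\bm w_t+(2\bm M_{t-1}-\bm g_t)$. Multiplying the sum by the difference and using \eqref{eq:coordinate} gives, for every token sequence,
\begin{equation}\label{eq:key}
\boxed{\;\|\bm M_t\|^2-\|\bm M_{t-1}\|^2=(1-p_t)+(2\bm M_{t-1}-\bm g_t)\cdot\bm e_t.\;}
\end{equation}
The vector $2\bm M_{t-1}-\bm g_t$ is known before $y_t$ is drawn, and so is whether $\tau\ge t$. By \eqref{eq:center}, the last term therefore disappears when we sum up to $\tau$ and take expectations. What remains is the main theorem.

\begin{theorem}\label{thm:main}
For every stopping time $\tau\le L$,
\begin{equation}\label{eq:main}
\E\|\bm M_\tau\|^2=\E\sum_{t=1}^{\tau}\bigl(1-p(y_t\mid y_{<t})\bigr).
\end{equation}
\end{theorem}

This is Theorem~6 of \citet{zhu}. Taking $\tau$ constant gives their Theorem~5.

\subsection{Second-Order Moment and Quadratic Variations}

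Replacing $\bm w_t$ by $\bm w_t\pm\bm g_t$ in \eqref{eq:coordinate} changes the product by a term of conditional mean zero. The two signs give the two remaining formulas.

\begin{theorem}\label{thm:qv}
For every stopping time $\tau\le L$,
\[
\E\|\bm M_\tau\|^2=\E\sum_{t=1}^{\tau}\bigl(1-\|\bm g_t\|^2\bigr)=\E\sum_{t=1}^{\tau}\|\bm e_t\|^2.
\]
\end{theorem}

This covers Theorems~3, 4 and~7 of \citet{zhu}. The two sums are the predictable and the optional quadratic variation of $\bm M$. The proof shows that $\sum_{t\le\tau}(1-p_t)$ is their arithmetic mean on every token sequence.

\section{Comparison and Verification}

\subsection{Relationship with Existing Proofs}\label{sec:comparison}

In its shortest form, the classical proof treats $\tau$ with indicators, as we do, and evaluates each increment in three steps:
\begin{align*}
\E\bigl[\|\bm M_t\|^2-\|\bm M_{t-1}\|^2\bigm|\F_{t-1}\bigr]
&=\E\bigl[\|\bm e_t\|^2\bigm|\F_{t-1}\bigr]\\
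&=1-\|\bm g_t\|^2\\
&=\E[1-p_t\mid\F_{t-1}].
\end{align*}
The first step expands $\|\bm M_{t-1}+\bm e_t\|^2$ and averages out the cross term. The second expands $\|\bm w_t-\bm g_t\|^2$ and finds the categorical variance. The third averages $p_t$ over the vocabulary and recognizes the same sum of squares. \citet{zhu} perform these three computations too, in addition to their backward recursion.

The second step introduces $\|\bm g_t\|^2$ only for the third to remove it. Equation~\eqref{eq:key} avoids both steps by never forming $\|\bm e_t\|^2$. The whole proof then costs about as much as the first step alone. Table~\ref{tab:comparison} lists the differences. The classical proof is already short, so the saving over it is smaller than the saving over the original.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& Zhu et al. & Classical & This paper\\
\midrule
Quadratic expansions or factorizations & 2 & 2 & 1\\
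One-step expectations after \eqref{eq:center} & 3 & 3 & 1\\
Intermediate variance quantities & 2 & 2 & 0\\
Treatment of $\tau$ & backward recursion & indicators & indicators\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of \eqref{eq:main}. The intermediate quantities are $\|\bm e_t\|^2$ and $1-\|\bm g_t\|^2$.}
\label{tab:comparison}
\end{table}

\subsection{Exact Verification on a Two-Token Model}

We illustrate the identities on the model in Figure~2(a) of \citet{zhu}. The first token is uniform on $\{a,b\}$, the second repeats it with probability $0.7$, and $\tau=2$. Table~\ref{tab:example} gives the exact values, where $R=\sum_{t\le2}(2\bm M_{t-1}-\bm g_t)\cdot\bm e_t$ is the total remainder in \eqref{eq:key}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccrcc}
\toprule
Text & Probability & $\|\bm M_2\|^2$ & $\sum(1-p_t)$ & $R$ & $\sum(1-\|\bm g_t\|^2)$ & $\sum\|\bm e_t\|^2$\\
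\midrule
$aa$ or $bb$ & $0.7$ & $1.28$ & $0.80$ & $0.48$ & $0.92$ & $0.68$\\
$ab$ or $ba$ & $0.3$ & $0.08$ & $1.20$ & $-1.12$ & $0.92$ & $1.48$\\
\midrule
Mean & & $0.92$ & $0.92$ & $0$ & $0.92$ & $0.92$\\
\bottomrule
\end{tabular}
\caption{In each row $\|\bm M_2\|^2=\sum(1-p_t)+R$, and $R$ has mean zero.}
\label{tab:example}
\end{table}

The example also shows why the expectations are needed. The abstract of \citet{zhu} identifies $\sum_t(1-p_t)$ with the predictable quadratic variation, but here the two differ on every text. They agree in expectation, which is what the theorems of that paper assert and what we prove.

\section{Conclusion and Discussion}

The second-moment identity for autoregressive decoding follows from one difference of squares and the fact that prediction errors have conditional mean zero. The formula in realized token probabilities, originally derived from the variance formula, can be proved first and yields the variance formula as a consequence.

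The proof also shows where the sampling assumption enters. Equation~\eqref{eq:key} holds for any text, and only \eqref{eq:center} requires that $y_t$ be drawn from $\bm g_t$. With temperature scaling or truncation, the theorems therefore apply when $p$ denotes the modified distribution from which tokens are actually sampled.

\appendix
\setcounter{theorem}{0}

\section{Proof}\label{app:proof}

\begin{theorem}
The process $(\bm M_t)$ is a martingale, and $\E\bm M_\tau=\bm0$ for every stopping time $\tau\le L$.
\end{theorem}

\begin{proof}
The vector $\bm M_t$ is a function of $y_1,\dots,y_t$, and its increment $\bm e_t$ satisfies \eqref{eq:center}. So $(\bm M_t)$ is a martingale. Since $\alive$ is a function of $y_{<t}$,
\[
\E\bm M_\tau=\sum_{t=1}^{L}\E\bigl[\alive\,\E[\bm e_t\mid\F_{t-1}]\bigr]=\bm0.\qedhere
\]
\end{proof}

\begin{theorem}
For every stopping time $\tau\le L$, we have $\E\|\bm M_\tau\|^2=\E\sum_{t=1}^{\tau}(1-p_t)$.
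\end{theorem}

\begin{proof}
Factoring the difference of squares and using \eqref{eq:coordinate},
\[
\|\bm M_t\|^2-\|\bm M_{t-1}\|^2
=(\bm w_t+2\bm M_{t-1}-\bm g_t)\cdot\bm e_t
=(1-p_t)+(2\bm M_{t-1}-\bm g_t)\cdot\bm e_t.
\]
Summing over $t\le\tau$, with $\bm M_0=\bm0$, gives
\[
\|\bm M_\tau\|^2=\sum_{t=1}^{\tau}(1-p_t)
+\sum_{t=1}^{L}\underbrace{\alive\,(2\bm M_{t-1}-\bm g_t)}_{\text{a function of }y_{<t}}\cdot\,\bm e_t.
\]
By \eqref{eq:center}, the $t$-th term of the last sum has mean zero given $y_{<t}$. Taking expectations finishes the proof.
\end{proof}

\begin{theorem}
For every stopping time $\tau\le L$, we have $\E\|\bm M_\tau\|^2=\E\sum_{t=1}^{\tau}(1-\|\bm g_t\|^2)=\E\sum_{t=1}^{\tau}\|\bm e_t\|^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:coordinate}, $(1-p_t)\pm\bm g_t\cdot\bm e_t=(\bm w_t\pm\bm g_t)\cdot(\bm w_t-\bm g_t)$. This equals $1-\|\bm g_t\|^2$ for the plus sign and $\|\bm e_t\|^2$ for the minus sign. Since $\alive\,\bm g_t$ is a function of $y_{<t}$, equation~\eqref{eq:center} gives $\E\sum_{t\le\tau}\bm g_t\cdot\bm e_t=0$. Both formulas now follow from Theorem~\ref{thm:main}.
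\end{proof}

\end{document}
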